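# On the Role of Depth in the Stability of Graph Convolutional Neural Networks under Edge Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks are routinely applied to graphs whose edges are noisy or have been tampered with. The standard stability guarantees charge every layer for the perturbation, so they grow linearly with depth and give only sufficient conditions. We show that the stability of a ReLU graph convolutional network is governed by that of its linear counterpart. Let $\varepsilon$ be the largest change among the first $L$ powers of the normalised adjacency matrix. For every pair of graphs, the worst-case relative change of a network with at most $L$ layers lies between $\varepsilon/\sqrt2$ and $\min\{11\varepsilon\sqrt L,\ 15\varepsilon^{1/2}\ln^{1/4}(eL)\}$. The exponents are optimal. For edge rewiring we obtain a structural bound that contains the bound of Kenlay, Thanou and Dong as a special case, and a two-sided criterion in terms of random walks between sets of nodes.

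## 1. Introduction

Graph convolutional neural networks (GCNNs) compute node representations by alternating graph filters with pointwise nonlinearities. Two standard examples are the multilayer graph convolutional network (GCN) [1] and the simple graph convolutional network (SGCN) [2], which omits the nonlinearities. The graph seen at inference time may be mismeasured or edited by an adversary, so one would like to know which changes of topology these models tolerate.

Kenlay, Thanou and Dong [3] gave an interpretable answer for degree-preserving rewiring. They bound the relative change of an $L$-layer GCN by $L$ times the change in the normalised adjacency matrix, and they bound the latter through the degrees of the rewired nodes. The factor $L$ allows for the errors of all layers to add up. For some perturbations they do, but for others they do not, and the bound cannot tell these cases apart.

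Our goal is a bound that makes this distinction. For the SGCN the worst-case change is simply the distance between two matrix powers. We prove that the same distances control the GCN from both sides, for all widths, weights and inputs (Theorem 1). If they are of size $\varepsilon$, the bound of [3] is informative up to depth about $1/\varepsilon$, whereas ours is informative up to depth $\exp(c/\varepsilon^2)$. This is optimal up to a factor $\ln(1/\varepsilon)$ in the exponent. The theorem needs no spectral gap, and it covers arbitrary edge additions and deletions as well as weighted graphs. We then specialise it to rewiring (Corollary 1).

## 2. Related work

Levie et al. [4] and Gama et al. [5] bound the change of filters and networks by the size of the change in the graph shift operator. The closest work to ours is [3], whose bounds we recall in Sec. 3. Its structural estimate was extended to perturbations that alter degrees in [6]. Nguyen et al. [7] show that low-pass filters tolerate many rewirings if the community structure is kept. Recent multilayer bounds treat spectral sparsifiers [8], graphs with close heat kernels [9], and other architectures [10]. Like [3], they add up one error term per layer.

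Zhang et al. [11] study random inputs. For a deterministic input, their multilayer bound (Theorem 2 of the arXiv version) would replace the factor $L$ in [3] by $\sqrt L$ with no further assumption. The two-node example in Sec. 3 shows that this cannot hold as printed. Any such gain must use information beyond the one-step error.

Several of our tools are borrowed. That ReLU does not increase Dirichlet energy is a form of the Beurling–Deny criterion, applied to GCNs by Cai and Wang [12]. Comparing two evolutions at different points, and then optimising the scale of the comparison, follows the doubling of variables of Kruzhkov and Kuznetsov [13, 14]. The telescoping in Lemma 1 is modelled on the proof of Marchaud's inequality in approximation theory. Proposition 2 is a version of the converse expander mixing lemma of Bilu and Linial [15] and Butler [16]. To our knowledge, the resulting comparison between nonlinear and linear networks, and the examples showing its sharpness, are new.

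## 3. Problem formulation

Let $\mathcal G$ and $\mathcal G_p$ be undirected graphs on the same $n$ labelled nodes. Write $A$ for the adjacency matrix of $\mathcal G$ and $d_u$ for its degrees. Fix $\gamma\ge0$ such that $D_\gamma=\operatorname{diag}(d_u+\gamma)$ is invertible, and set
$$S=D_\gamma^{-1/2}(A+\gamma I)D_\gamma^{-1/2}.$$
Let $T$ be the corresponding matrix of $\mathcal G_p$. Except when discussing rewiring, we use only that $S$ and $T$ are symmetric, entrywise nonnegative, and of operator norm at most one.

We write $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A starred sum runs over the powers of two $1,2,4,\dots$ in the given range. For a depth $L\ge1$, put
$$E_k=S^k-T^k,\qquad E=E_1,\qquad \varepsilon_k=\|E_k\|_2,\qquad \varepsilon=\max_{1\le k\le L}\varepsilon_k .$$

With $\sigma$ the ReLU, a GCN with input $X$ computes on the two graphs
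$$U_0=V_0=X,\qquad U_l=\sigma(SU_{l-1}\Theta_l),\qquad V_l=\sigma(TV_{l-1}\Theta_l).$$
The *stability constant* $\Gamma_L$ is the least number such that
$$\|U_l-V_l\|\le\Gamma_L\,\|X\|\prod_{i=1}^l\|\Theta_i\|_2$$
for all $l\le L$ and all widths, weights and inputs. Trivially $\Gamma_L\le2$.

A *double edge rewiring* takes edges $uv$ and $u'v'$ with no edge between $\{u,v\}$ and $\{u',v'\}$, and replaces them by $uu'$ and $vv'$. Let $R_u$ count the rewirings at $u$, and let $\delta_u$ be the least degree of a neighbour that $u$ gains or loses. In our notation, [3] proves $\varepsilon_k\le k\varepsilon_1$ and $\Gamma_L\le L\varepsilon_1$, and for rewiring
$$\varepsilon_1\le\beta:=\max_u\frac{2R_u}{\sqrt{(d_u+\gamma)(\delta_u+\gamma)}}.\tag{1}$$
Its main result is the consequence $\Gamma_L\le L\beta$.

The order $L\varepsilon_1$ cannot be improved in terms of $\varepsilon_1$ alone. Take two nodes, $S=I$, and $T$ stochastic with off-diagonal entries $p$, so that $\varepsilon_1=2p$. With input $(1,0)^\top$ and unit weights, the output changes by $(1-(1-2p)^L)/\sqrt2$. This is asymptotic to $L\varepsilon_1/\sqrt2$ as $p\to0$.

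We therefore aim to bound $\Gamma_L$ through the whole sequence $\varepsilon_k$, and to give that sequence a structural meaning. Sec. 4 contains the linear estimates and Sec. 5 the structural interpretation. Sec. 6 combines them, and Sec. 7 shows that the result is sharp.

## 4. Stability of polynomial filters

For even $s$, define the Dirichlet energies
$$\mathcal D_s(Y)=\langle Y,(I-S^s)Y\rangle,\qquad \mathcal D'_s(Y)=\langle Y,(I-T^s)Y\rangle .$$
The eigenvalues of $S^s$ lie in $[0,1]$. Hence, for integers $j\ge1$,
$$\|(I-S^s)Y\|^2\le\mathcal D_s(Y)\le\mathcal D_{js}(Y)\le j\mathcal D_s(Y),\qquad \mathcal D_s(SY)\le\mathcal D_s(Y).\tag{2}$$
Also $\|S^rY\|^2=\|Y\|^2-\mathcal D_{2r}(Y)$. The same facts hold for $T$.

Our first lemma shows that if a long filter is stable, then a short filter is much more stable between smooth signals.

**Lemma 1.** *Let $2\le s\le N$ be powers of two, and let $\kappa=\frac12\sum^*_{s\le k<N}\sqrt{s/k}\,\varepsilon_k$. Then for all $Y$ and $U$,*
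$$|\langle Y,E_sU\rangle|\le\frac sN\varepsilon_N\|Y\|\|U\|+\kappa\Big(\|Y\|\sqrt{\mathcal D_s(U)}+\|U\|\sqrt{\mathcal D'_s(Y)}\Big).$$

*Proof.* From $E_{2k}=E_kS^k+T^kE_k$ we get $2E_k-E_{2k}=E_k(I-S^k)+(I-T^k)E_k$. Multiplying by $s/(2k)$ and telescoping gives
$$E_s=\frac sNE_N+\sum_{s\le k<N}^*\frac s{2k}\Big(E_k(I-S^k)+(I-T^k)E_k\Big).$$
By (2), $\|(I-S^k)U\|^2\le(k/s)\mathcal D_s(U)$ and $\|(I-T^k)Y\|^2\le(k/s)\mathcal D'_s(Y)$. Applying Cauchy–Schwarz to each term gives the result. ∎

We use this to compare the two filters when their inputs already differ.

**Proposition 1.** *Let $2\le s\le L$ be a power of two, and let $\|U\|\le1$. Then for every $V$,*
$$\|S^sU-T^sV\|^2\le\Big(\|U-V\|+\frac{2s}L\varepsilon+\frac54\varepsilon\sqrt{s\mathcal D_2(U)}\Big)^2+4\varepsilon^2 .$$

*Proof.* Put $Z=U-V$ and $z=\sqrt{\mathcal D'_s(Z)}$. Then $S^sU-T^sV=T^sZ+E_sU$. By (2),
$$\|T^sZ\|^2\le\|Z\|^2-z^2,\qquad \mathcal D'_s(T^sZ)\le z^2,\qquad \mathcal D_s(U)\le\tfrac s2\mathcal D_2(U).$$
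Apply Lemma 1 with $Y=T^sZ$ and with $N$ the largest power of two not exceeding $L$. Then $N>L/2$ and $\kappa\le(1+1/\sqrt2)\varepsilon$, and expanding the square gives
$$\|T^sZ+E_sU\|^2\le\|Z\|^2+2\|Z\|\Big(\frac{2s}L\varepsilon+\frac\kappa{\sqrt2}\sqrt{s\mathcal D_2(U)}\Big)+(2\kappa z-z^2)+\varepsilon^2 .$$
Finally, $\kappa/\sqrt2\le\frac54\varepsilon$ and $2\kappa z-z^2\le\kappa^2\le3\varepsilon^2$. ∎

## 5. Robustness to edge rewiring perturbations

In this section $\mathcal G$ and $\mathcal G_p$ have the same degrees. Let $P=D_\gamma^{-1}(A+\gamma I)$ be the random walk on $\mathcal G$. For sets of nodes $\mathcal A,\mathcal B$, define the volume and the *$k$-step traffic* by
$$\operatorname{vol}\mathcal A=\sum_{u\in\mathcal A}(d_u+\gamma),\qquad F_k(\mathcal A,\mathcal B)=\sum_{u\in\mathcal A,\,v\in\mathcal B}(d_u+\gamma)(P^k)_{uv}.$$
If each node $u$ releases $d_u+\gamma$ walkers, then $F_k(\mathcal A,\mathcal B)$ is the expected number that start in $\mathcal A$ and are in $\mathcal B$ after $k$ steps. Let $F'_k$ be the traffic in $\mathcal G_p$, and define the *traffic discrepancies*
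$$\alpha_k=\max_{\mathcal A,\mathcal B\ne\emptyset}\frac{|F_k(\mathcal A,\mathcal B)-F'_k(\mathcal A,\mathcal B)|}{\sqrt{\operatorname{vol}\mathcal A\,\operatorname{vol}\mathcal B}},\qquad\alpha=\max_{1\le k\le L}\alpha_k .$$
Traffic is symmetric, so it lies between $0$ and $\min\{\operatorname{vol}\mathcal A,\operatorname{vol}\mathcal B\}$. In particular $\alpha_k\le1$. The following estimate is essentially that of [15, 16], and we include a proof to fix the constant.

**Proposition 2.** *We have $\alpha_k\le\varepsilon_k\le2\alpha_k\ln(e/\alpha_k)$, where the right side is read as $0$ if $\alpha_k=0$.*

*Proof.* Let $\Psi(f,g)=f^\top D_\gamma^{1/2}E_kD_\gamma^{1/2}g$, and give signals the norm $\|D_\gamma^{1/2}f\|$. The bilinear form $\Psi$ has norm $\varepsilon_k$, and on indicator vectors it equals $F_k-F'_k$. This proves the lower bound and the case $\alpha_k=0$.

Let $f,g\ge0$ have unit norm. Put $v(s)=\operatorname{vol}\{f>s\}$ and $w(t)=\operatorname{vol}\{g>t\}$, so that $\int_0^\infty sv(s)\,ds=\int_0^\infty tw(t)\,dt=\frac12$. Decomposing into level sets,
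$$|\Psi(f,g)|\le\int_0^\infty\!\!\int_0^\infty\min\big\{v(s),\ w(t),\ \alpha_k\sqrt{v(s)w(t)}\big\}\,ds\,dt .$$
The regions $t<\alpha_ks$ and $s<\alpha_kt$ each contribute at most $\alpha_k/2$. On the remaining region use $\sqrt{vw}\le\frac12(\frac stv+\frac tsw)$, which gives at most $\alpha_k\ln(1/\alpha_k)$. Splitting general $f$ and $g$ into positive and negative parts costs a factor $\sqrt2$ for each. ∎

Traffic can be nearly preserved even when some nodes are rewired completely.

**Example 1.** Let $\gamma=1$, and let $\mathcal G$ consist of two disjoint cliques with $q\ge2$ nodes each. Exchange one node of the first clique with one of the second, using $q-1$ rewirings. Then $\beta\ge1$. Each of $S$ and $T$ is the orthogonal projection onto the span of the constants and the sign vector of its two cliques. The two sign vectors have correlation $1-2/q$, so for every $k$,
$$\alpha_k\le\varepsilon_k=\sqrt{1-(1-2/q)^2}\le2/\sqrt q .$$

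## 6. Stability of GCNN models

### 6.1 SGCN

The logits of an SGCN of order $k$ are $S^kX\Theta$, so their worst-case relative change is exactly $\varepsilon_k$. A GCN can imitate this model, which gives the lower half of our comparison.

**Proposition 3.** *We have $\Gamma_L\ge\varepsilon/\sqrt2$. If degrees are preserved, then also $\Gamma_L\ge\alpha$.*

*Proof.* For a nonnegative input and identity weights, $U_k-V_k=E_kX$. Choose a unit vector $x$ with $\|E_kx\|=\varepsilon_k$, and let $X$ have columns $\sigma(x)$ and $\sigma(-x)$. Then $\|X\|=1$ and $\varepsilon_k\le\sqrt2\|E_kX\|$. For the second claim, take $X=D_\gamma^{1/2}\mathbf 1_{\mathcal B}$ and pair $E_kX$ with $D_\gamma^{1/2}\mathbf 1_{\mathcal A}$. ∎

### 6.2 Multilayer GCN

By homogeneity we assume $\|X\|\le1$ and $\|\Theta_l\|_2\le1$, so that $\|U_l\|,\|V_l\|\le1$. We continue the network indefinitely with identity weights and write $Z_l=U_l-V_l$. We start from a standard fact.

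**Lemma 2.** *Let $M$ be positive semidefinite with nonpositive off-diagonal entries, and let $\|\Theta\|_2\le1$. Then $\langle\sigma(Y\Theta),M\sigma(Y\Theta)\rangle\le\langle Y,MY\rangle$.*

*Proof.* Put $W=Y\Theta$ and $W_\pm=\sigma(\pm W)$. These two matrices are nonnegative with disjoint supports, so $\langle W_+,MW_-\rangle\le0$. Therefore
$$\langle W_+,MW_+\rangle\le\langle W,MW\rangle=\|M^{1/2}Y\Theta\|^2\le\langle Y,MY\rangle.\qquad∎$$

Define
$$a_l=\mathcal D_2(U_l),\qquad c_l=a_l+\mathcal D'_2(V_l),\qquad H_l=\sigma(-SU_l\Theta_{l+1}).$$
Lemma 2 with $M=I-S^2$ or $M=I-T^2$, together with (2), shows that $a_l$ and $c_l$ are nonincreasing. Moreover,
$$\|U_{l+1}\|^2+\|H_l\|^2=\|SU_l\Theta_{l+1}\|^2\le\|U_l\|^2-a_l,$$
and likewise for $V_l$. Summing gives
$$\sum_{l\ge0}\big(a_l+\|H_l\|^2\big)\le1,\qquad\sum_{l\ge0}c_l\le2.\tag{3}$$

We will twice use the following implication for nonnegative numbers:
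$$x_{i+1}^2\le(x_i+g_i)^2+h_i\ \text{ for all }i<j\quad\Longrightarrow\quad x_j\le\sum_{i<j}g_i+\Big(x_0^2+\sum_{i<j}h_i\Big)^{1/2}.\tag{4}$$
It follows by induction from $\sqrt{(g+y)^2+h}\le g+\sqrt{y^2+h}$.

The next proposition extends the bound $\Gamma_L\le L\varepsilon_1$ of [3], which is the case $N=1$. The depth now multiplies only the long-run rate $\varepsilon_N/N\le\varepsilon_1$.

**Proposition 4.** *For every power of two $N\ge1$,*
$$\Gamma_L\le L\,\frac{\varepsilon_N}N+3\sqrt L\sum_{k<N}^*\frac{\varepsilon_k}{\sqrt k}.$$

*Proof.* Since $\sigma$ is 1-Lipschitz,
$$\|Z_{l+1}\|\le\|TZ_l+EU_l\|\le\|Z_l\|+\varepsilon_1.\tag{5}$$
This settles $N=1$. For $N\ge2$ we treat two layers at a time. Fix $l$ and put
$$Y=SU_l\Theta_{l+1},\quad Y'=TV_l\Theta_{l+1},\quad W=Y-Y',\quad C=\sigma(-Y)-\sigma(-Y').$$
Then $U_{l+1}=Y+H_l$ and $Z_{l+1}=W+C$. Monotonicity of $\sigma$ gives $\langle Z_{l+1},C\rangle\le0$, so $\|Z_{l+1}\|^2\le\|W\|^2-\|C\|^2$. Using (5),
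$$\begin{aligned}\|Z_{l+2}\|^2&\le\|Z_{l+1}\|^2+2\langle Z_{l+1},TEU_{l+1}\rangle+\varepsilon_1^2\\&\le\|W\|^2-\|C\|^2+2\langle W+C,TEY\rangle+2\varepsilon_1\|Z_{l+1}\|\|H_l\|+\varepsilon_1^2\\&\le\|W+TEY\|^2+2\varepsilon_1\|Z_l\|\|H_l\|+3\varepsilon_1^2 .\end{aligned}$$
The last line uses $2\langle C,TEY\rangle-\|C\|^2\le\|TEY\|^2$, then (5) and $\|H_l\|\le1$.

Next, we have
$$W+TEY=\big(TZ_l+(E+TES)U_l\big)\Theta_{l+1},\qquad E+TES=TE_2+(I-T^2)E.$$
Put $z=\sqrt{\mathcal D'_2(Z_l)}$. Since $\|E+TES\|_2\le2\varepsilon_1$ and $\|(I-T^2)TZ_l\|\le z$,
$$\|W+TEY\|^2\le\|Z_l\|^2-z^2+2\langle T^2Z_l,E_2U_l\rangle+2\varepsilon_1z+4\varepsilon_1^2 .$$
Apply Lemma 1 with $s=2$, and set $\mu=\varepsilon_1+\kappa\le\sum^*_{k<N}\varepsilon_k/\sqrt k$. Altogether,
$$\begin{aligned}\|Z_{l+2}\|^2&\le\|Z_l\|^2+2\|Z_l\|\Big(\frac{2\varepsilon_N}N+\kappa\sqrt{a_l}+\varepsilon_1\|H_l\|\Big)+(2\mu z-z^2)+7\varepsilon_1^2\\&\le\Big(\|Z_l\|+\frac{2\varepsilon_N}N+\mu\sqrt{a_l+\|H_l\|^2}\Big)^2+8\mu^2 .\end{aligned}$$
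Layer $t\le L$ is reached in $\lfloor t/2\rfloor$ such steps from $Z_0=0$ or from $Z_1$, where $\|Z_1\|\le\mu$. By (4), Cauchy–Schwarz and (3),
$$\|Z_t\|\le t\varepsilon_N/N+\mu\sqrt{t/2}+2\mu\sqrt t\le L\varepsilon_N/N+3\mu\sqrt L.\qquad∎$$

To get below $\sqrt L$ we must treat long blocks of layers at once. The key observation is that a block separates the two signals no more than the linear filter does, apart from a term paid for by a drop in energy.

**Lemma 3.** *For all $l\ge0$ and $s\ge1$,*
$$\|Z_{l+s}\|^2\le\|S^sU_l-T^sV_l\|^2+s(c_l-c_{l+s}).$$

*Proof.* For $r\ge0$, let
$$\Phi_r(U,V)=\|U\|^2+\|V\|^2-2\langle S^rU,T^rV\rangle .$$
This is the quadratic form of
$$M_r=\begin{pmatrix}I&-S^rT^r\\-T^rS^r&I\end{pmatrix}$$
evaluated on $U$ stacked above $V$. The matrix $S^rT^r$ is nonnegative with norm at most one, so Lemma 2 applies to $M_r$. Hence
$$\Phi_r(U_{i+1},V_{i+1})\le\Phi_r(SU_i,TV_i)=\Phi_{r+1}(U_i,V_i)-c_i .$$
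Apply this $s$ times, starting from $\Phi_0(U_{l+s},V_{l+s})=\|Z_{l+s}\|^2$. As $c_i$ is nonincreasing,
$$\|Z_{l+s}\|^2\le\Phi_s(U_l,V_l)-sc_{l+s}.$$
Finally, $\Phi_s(U_l,V_l)=\|S^sU_l-T^sV_l\|^2+\mathcal D_{2s}(U_l)+\mathcal D'_{2s}(V_l)$. By (2), the last two terms sum to at most $sc_l$. ∎

We can now prove our main result.

**Theorem 1.** *For every pair of graphs on the same nodes and every $L\ge1$,*
$$\frac\varepsilon{\sqrt2}\le\Gamma_L\le\min\Big\{11\,\varepsilon\sqrt L,\ \ 15\,\varepsilon^{1/2}\ln^{1/4}(eL)\Big\}.$$

*Proof.* The lower bound is Proposition 3. In Proposition 4, take $N$ to be the largest power of two not exceeding $L$. Then $L/N\le3\sqrt{L/N}$, so
$$\Gamma_L\le3\varepsilon\sqrt L\sum_{j\ge0}2^{-j/2}\le11\varepsilon\sqrt L .$$

For the remaining bound, fix $1\le t\le L$ and an integer $K\ge1$. We cut the layers into blocks, working backwards from $r=t$. While $r\ge4K$, let $s$ be the largest power of two with $s\le r/(2K)$, form the block $[l,l+s)$ with $l=r-s$, and replace $r$ by $l$. Each block satisfies
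$$s\ge2,\qquad s>\frac r{4K},\qquad l\ge\frac r2\ge Ks .$$
Every step multiplies $r$ by less than $1-1/(4K)$, so the number of blocks is $B\le4K\ln L$. The process stops at some $l_0<4K$, where $\|Z_{l_0}\|^2\le484K\varepsilon^2$ by the bound just proved.

For each block, Lemma 3 and Proposition 1 give
$$\|Z_{l+s}\|^2\le\Big(\|Z_l\|+\frac{2s}L\varepsilon+\frac54\varepsilon\sqrt{sa_l}\Big)^2+4\varepsilon^2+s(c_l-c_{l+s}).$$
We need three sums over the blocks. First, $\sum s\le L$. Second, every $i\in[l,l+s)$ has $\lfloor i/2\rfloor\le l$, so by monotonicity and (3),
$$\sum sa_l\le\sum_{i\ge0}a_{\lfloor i/2\rfloor}\le2 .$$
Third, $s\le l/K$, so summation by parts and (3) give
$$\sum s(c_l-c_{l+s})\le\frac1K\sum_{i\ge0}i(c_i-c_{i+1})\le\frac2K .$$
Put $\theta=\varepsilon\sqrt{\ln(eL)}$. By (4) and Cauchy–Schwarz,
$$\|Z_t\|\le2\varepsilon+\frac54\varepsilon\sqrt{2B}+\Big(484K\varepsilon^2+4B\varepsilon^2+\frac2K\Big)^{1/2}\le28\,\theta\sqrt K+\sqrt{2/K}.$$
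If $0<\theta\le1/28$, choose $K=\lceil1/(28\theta)\rceil\le1/(14\theta)$. This gives $\|Z_t\|\le2\sqrt{56\theta}\le15\sqrt\theta$. If $\theta>1/28$, then $15\sqrt\theta>2\ge\Gamma_L$. If $\theta=0$, then $S=T$. ∎

Combining these results with Sec. 5 gives a statement in structural terms.

**Corollary 1.** *Let $\mathcal G_p$ arise from $\mathcal G$ by double edge rewiring, and let $X$ have $d$ columns of unit norm. For arbitrary weights, $\|U_L-V_L\|\le\sqrt d\,\Gamma_L\prod_{l=1}^L\|\Theta_l\|_2$, where*
$$\alpha\le\Gamma_L\le22\sqrt{\alpha\ln(e/\alpha)}\,\ln^{1/4}(eL).\tag{6}$$
*Moreover, for every power of two $N\ge1$,*
$$\Gamma_L\le L\min\Big\{\beta,\ \frac{2\alpha_N\ln(e/\alpha_N)}N\Big\}+8(\sqrt N-1)\sqrt L\,\beta.\tag{7}$$

*Proof.* The function $x\ln(e/x)$ is increasing on $[0,1]$, so (6) follows from Propositions 2 and 3 and Theorem 1. For (7), insert $\varepsilon_k\le k\beta$ and Proposition 2 into Proposition 4, and use $\sum^*_{k<N}\sqrt k=(\sqrt N-1)/(\sqrt2-1)$. ∎

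With $N=1$, inequality (7) is exactly the main bound of [3]. Inequality (6) adds a converse. A rewiring that changes the traffic between two sets of nodes changes the output of some GCN, and one for which $\alpha\ln(e/\alpha)\sqrt{\ln(eL)}$ is small is safe for every GCN. In Example 1, the bound $L\beta$ is never small, and $L\varepsilon_1$ is small only for $L\ll\sqrt q$. Theorem 1 gives stability whenever $\ln L\ll q$.

## 7. Tightness of the bounds

We build our examples from symmetric stochastic matrices. The following lemma turns them into unweighted graphs, with $\gamma=1$.

**Lemma 4.** *Let $S,T$ be symmetric stochastic $n\times n$ matrices, and fix $L$ and $\zeta>0$. There are two simple graphs, related by double edge rewirings, for which $\varepsilon$ is at most $\varepsilon(S,T)+\zeta$ and $\Gamma_L$ is at least $\Gamma_L(S,T)-\zeta$.*

*Proof.* For a prime $q$, put $m_{ij}=\lfloor qS_{ij}\rfloor$ for $i\ne j$, and $m_{ii}=q-\sum_{j\ne i}m_{ij}$. On the node set $\{1,\dots,n\}\times\mathbb F_q^2$, join $(i,z)$ to $(j,z')$ when $z\ne z'$ and the line through $z,z'$ has slope in $\{0,\dots,m_{ij}-1\}$. This graph is $q(q-1)$-regular.

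Block $(i,j)$ of its adjacency matrix is $q\sum_{r<m_{ij}}\Lambda_r-m_{ij}I$, where $\Lambda_r$ averages along lines of slope $r$. On mean-zero functions the $\Lambda_r$ are mutually orthogonal projections, so there the block has norm at most $q$. The normalised matrix is therefore a direct sum of two parts. On signals depending only on $i$, it tends to $S$ as $q\to\infty$. On their orthogonal complement, it has norm $O(n/q)$.

Do the same for $T$. A GCN maps features depending only on $i$ to features of the same kind. Fixing a nearly extremal network for $(S,T)$, both claims follow by continuity for large $q$.

Any two simple graphs with the same degree at each node are related by switches $\{uv,u'v'\}\to\{uu',vv'\}$, where $uu'$ and $vv'$ are non-edges [17, Theorem 1.3.33]. To meet the stricter definition in Sec. 3, add two isolated edges $xy$ and $x'y'$ to both graphs. This leaves $\varepsilon$ unchanged and does not decrease $\Gamma_L$. A switch is then the result of five rewirings:
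$$\{uv,xy\}\to\{ux,vy\},\quad\{u'v',x'y'\}\to\{u'x',v'y'\},\quad\{ux,u'x'\}\to\{uu',xx'\},$$
$$\{vy,v'y'\}\to\{vv',yy'\},\quad\{xx',yy'\}\to\{xy,x'y'\}.\qquad∎$$

Our first example shows that ReLU can accumulate errors which a linear network averages away.

**Proposition 5.** *There is an absolute constant $c>0$ with the following property. For all $0<\eta\le1$ and $L\ge1$, some pair of graphs related by rewiring has $\varepsilon\le\eta$ and $\Gamma_L\ge c\min\{\eta\sqrt L,\sqrt\eta\}$.*

*Proof.* Let $\ell=\min\{L,\lfloor1/\eta\rfloor\}$, $\phi=1/(4\sqrt\ell)$ and $p=\eta/1600\le\phi^2/100$. Take
$$S=\frac12\begin{pmatrix}1-p&1-p&p&p\\1-p&1-p&p&p\\p&p&1-p&1-p\\p&p&1-p&1-p\end{pmatrix},\qquad T=\frac12\begin{pmatrix}1-3p&1-p&2p&2p\\1-p&1+p&0&0\\2p&0&1-p&1-p\\2p&0&1-p&1-p\end{pmatrix}.$$
With $w=\frac12(1,1,-1,-1)^\top$ and $v=(1,-1,0,0)^\top$,
$$E=p(wv^\top+vw^\top),\quad\varepsilon_1=\sqrt2p,\quad Sv=0,\quad Sw=(1-2p)w,\quad Tv=-2pw.$$
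In $E_k=\sum_{i+j=k-1}T^jES^i$, a term with $i,j\ge1$ thus has norm at most $2p^2(1-2p)^i$. Hence $\varepsilon_k\le2\sqrt2p+p\le4p$ for all $k$. By Lemma 4, it suffices to bound $\Gamma_\ell$ below by a constant multiple of $p\sqrt\ell$. For $\ell=1$ this is Proposition 3, so let $\ell\ge2$.

Put $\nu=p/\phi$, and note that $p\nu\le p\phi/100$ and $\ell p\phi=\nu/16$. Use three feature maps: the constant $1$, which every layer copies, and $x=(0,0,1,1)^\top$ and $y=(\nu,\nu,0,0)^\top$. With a bar denoting multiplication by $S$ or $T$, every layer computes
$$x\leftarrow\sigma(\bar x+\phi\bar y-2p),\qquad y\leftarrow\sigma(\bar y-\phi\bar x).$$
The weight matrix has norm at most $\sqrt{1+\phi^2}+2p\le1+\phi^2$, so $\|X\|\prod_{l\le\ell}\|\Theta_l\|_2\le3e^{1/16}$. On both graphs $0\le y\le\nu$ throughout. Thus the new $x$ is at most $\sigma(\bar x-p)$, and $0\le x\le1$.

Under $S$, the values $x_1=x_2=0$ persist because $\bar x_1,\bar x_2\le p$. The sum $y_1+y_2$ therefore loses at most $2p\nu+2p\phi\le2.02\,p\phi$ per layer.

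Under $T$, the conditions $x_2=0$ and $x_1\le2p$ persist because they imply $\bar x_2\le p$ and $\bar x_1\le3p$. The value $x_3=x_4$ loses at most $3p$ per layer, so it stays above $0.99$. Before activation, $\min\{y_1,y_2\}$ loses at most $2p\nu+3p\phi\le4p\phi$ per layer. It therefore stays at least $\frac34\nu$, and $y_1,y_2$ are never clipped. Consequently, after every layer,
$$x_1\ge1.98p+\tfrac34(1-2p)p-2p\ge0.7p .$$
So $\bar x_1+\bar x_2=(1-2p)x_1+2px_3$ equals $2p$ in the first layer and is at least $2.6p$ afterwards. Also $\bar y_1+\bar y_2\le y_1+y_2+2p\nu$. Hence $y_1+y_2$ loses at least $1.98\,p\phi$ in the first layer and at least $2.58\,p\phi$ in each later one.

After $\ell$ layers, the two values of $y_1+y_2$ differ by at least
$$\big(0.56(\ell-1)-0.04\big)p\phi\ge\ell p\phi/4=p\sqrt\ell/16.\qquad∎$$

Our second example shows that depth cannot be removed altogether. It places a copy of Example 1 at each of many time scales.

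**Proposition 6.** *For every integer $m\ge1$ and $L=(100m)^{2m}$, some pair of graphs related by rewiring has $\varepsilon\le2/\sqrt m$ and $\Gamma_L\ge1/10$.*

*Proof.* Take Example 1 with $q=2m$. Let $\Omega$ be its node set, $\Pi$ and $\Pi'$ its two projections, and $\chi:\Omega\to\{1,2\}$ the clique label before rewiring. Let $J$ average over $\Omega$. On $\Omega^m$, define
$$Q_j=J^{\otimes(j-1)}\otimes\Pi\otimes I^{\otimes(m-j)},\qquad1\le j\le m,$$
and define $Q'_j$ in the same way from $\Pi'$. Each of these projections averages over the cells of a partition, and $Q_iQ_j=Q_{\max(i,j)}$, with the same rule for the $Q'_j$.

Put $b=100m$, $\tau_j=b^{-2(j-1)}$ for $j\le m$, and $\tau_{m+1}=0$. Set
$$S=\sum_j(\tau_j-\tau_{j+1})Q_j,\qquad T=\sum_j(\tau_j-\tau_{j+1})Q'_j .$$
Let $\xi_k$ be the maximum of $k$ independent indices, each of which is at least $j$ with probability $\tau_j$. Then $S^k=\mathbb E\,Q_{\xi_k}$ and $T^k=\mathbb E\,Q'_{\xi_k}$. So $\varepsilon_k\le\|\Pi-\Pi'\|_2\le\sqrt{2/m}$ for all $k$.

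We first describe an ideal computation. Row $\omega$ of the input is $\mathbf e_{\chi(\omega_1)}\otimes\dots\otimes\mathbf e_{\chi(\omega_m)}$, where $\mathbf e_1,\mathbf e_2$ are the basis vectors of $\mathbb R^2$. Stage $j$ applies $Q_j$ or $Q'_j$. It then replaces each pair of features differing only in index $j$ by the Euclidean norm of that pair.

The matrix $Q_j$ leaves the factor $\mathbf e_{\chi(\omega_j)}$ unchanged. The matrix $Q'_j$ turns it into $(1-\frac1q,\frac1q)$ or $(\frac1q,1-\frac1q)$. The final outputs are therefore the constants $1$ and
$$\big(1-\tfrac2q(1-\tfrac1q)\big)^{m/2}\le e^{-1/4}.$$
They differ by at least $0.22\|X\|$.

We implement stage $j$ in two parts. The first has $t=b^{2j-1}$ layers with identity weights, which act linearly on nonnegative features. They approximate $Q_j$, since
$$\|S^t-Q_j\|_2\le\Pr(\xi_t\ne j)\le t\tau_{j+1}+(1-\tau_j)^t\le2/b .$$

The second part has $b$ layers, each of which rotates every pair clockwise by $\pi/(2b)$ before the ReLU. The last also discards the second member of each pair. Without graph averaging, these layers move a nonnegative pair onto the first axis and multiply its length by a factor between $\cos^b(\pi/(2b))\ge1-2/b$ and $1$. Row-wise maps preserve the range of $Q_j$, and on that range $\|SY-Y\|\le\tau_{j+1}\|Y\|\le b^{-2}\|Y\|$. So graph averaging in these $b$ layers adds a relative error of at most $1/b$.

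The same estimates hold for $T$. All layers are 1-Lipschitz and fix zero, so on each graph the total error is at most $(5m/b)\|X\|=0.05\|X\|$. The depth is at most $2mb^{2m-1}\le L$, and all weights have norm one. Thus $\Gamma_L\ge0.12$, and Lemma 4 completes the proof. ∎

By Proposition 5, the bound $11\varepsilon\sqrt L$ has the exact worst-case order for $L\le1/\varepsilon$. The same proposition rules out any bound $C\varepsilon^a\operatorname{polylog}L$ with $a>\frac12$. In Proposition 6 we have $\ln L=2m\ln(100m)$, which rules out any bound $C\varepsilon^{1/2}\ln^a(eL)$ with $a<\frac14$.

## 8. Discussion

We have shown that the stability of a deep GCN is determined by that of the SGCN, up to a square root and a quarter power of the logarithm of the depth, and that both losses occur. For rewiring, the deciding structural quantity is the change in random-walk traffic between sets of nodes.

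As in [3], all bounds are relative to the product of the weight norms. We have not optimised the constants, so the numerical gain appears only at large depth. The exact worst-case order also remains open for $L>1/\varepsilon$, where Theorem 1 and Proposition 5 differ by at most a constant times $\ln^{1/4}(eL)$. Finally, Lemma 3 relies on the filter having nonnegative entries, and it would be interesting to know whether a similar comparison holds for networks built from high-pass filters.
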